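# Learning from Side Information with Unknown Noise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from noisy pairwise constraints when the noise rates are not given. Constraints that share a point are linked by transitivity, and we determine how many are needed before they reveal their own noise. Suppose $n\le N$ random pairs are labeled among $N$ points in $k$ classes, and any $r$ classes have linearly independent feature distributions. We prove that the minimax error for learning the noise-free generalized maximum entropy model is of order
$$\min\Big\{1,\ \frac1{\sqrt n}\Big(\frac Nn\Big)^{(L-2)/2}\Big\},\qquad L=\max\{3,\lceil 2k/r\rceil\}.$$
For $r=1$, where the features may be useless, we assume that the class sizes are not all equal. Sublinearly many constraints therefore suffice, with no clean labels or anchor points. The two noise rates can differ greatly in difficulty. For $r=1$, the threshold is $N^{2/3}$ constraints for the false positive rate and $N^{1-1/(2k-1)}$ for the false negative rate.

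## 1. Introduction

A pairwise constraint says whether two points belong to the same class. Yang, Jin and Jain (2010) showed how to train a generalized maximum entropy model from $n$ noisy constraints, with error $O(n^{-1/2})$ relative to the model trained without noise. Their method needs the probabilities $c_+$ and $c_-$ that a positive pair and a negative pair are reported correctly. Their experiments obtain these by checking 100 constraints against the truth.

We ask whether the constraints can supply $c_+$ and $c_-$ themselves. If the pairs are independent examples, as in the original analysis, they cannot. However, the pairs come from a finite collection of $N$ points, so some of them overlap. The obvious use of overlap is to count triangles that violate transitivity, but for $n=o(N)$ the constraint graph has no cycles with high probability.

We show that the trees in this graph are enough. The size of the trees that are needed fixes the minimax rate. It is three or four points for $c_-$, and $\max\{3,\lceil 2k/r\rceil\}$ points for $c_+$ and for the model. Our upper and lower bounds match up to constants for all $n\le N$ and any number of checked pairs. They show that, for estimating $c_+$ in the worst case, $n$ noisy constraints are worth $n(n/N)^{L-2}$ checked ones.

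Section 2 discusses earlier work. Section 3 gives the estimator and the bounds, Section 4 gives examples, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2. Related Work

### 2.1. Learning with Unknown Noise Rates

Correction for known class-conditional noise extends to general losses (Natarajan et al., 2013). For independent examples, unknown rates are identified through extra structure, such as irreducibility or anchor points (Scott et al., 2013; Liu & Tao, 2016). Reeve and Kabán (2019) give minimax rates in that setting. Liu et al. (2023) use Kruskal's theorem to identify the noise from repeated labels or conditionally independent features. Methods for noisy pair labels use cross-validation (Dan et al., 2021) or anchor examples (Wu et al., 2020; Maheshwara & Manwani, 2023). We need no anchors and see each pair at most once.

### 2.2. Block Models and Mixture Models

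Noisy constraints form a partially observed affiliation block model. Frank and Harary (1982) and Allman et al. (2011) study its identification from complete subgraphs. Bickel et al. (2011) estimate block models from subgraph counts, including trees, and Mossel et al. (2015) use cycles. These estimation results concern average degree at least a constant. We borrow the method of subgraph counts and determine the optimal error when the average degree tends to zero. Dharmawan and Chin (2026) use quadrature rules to build degree-corrected block models with equal low-order motif counts. Their obstruction concerns motif statistics, whereas ours applies to every estimator.

The closest algebraic work is on mixtures with grouped samples (Rabani et al., 2014; Vandermeulen & Scott, 2019). If any $r\ge2$ of the $k$ components are linearly independent, the sharp group size for identifiability is $(2k-1)/(r-1)$ (Vandermeulen & Saitenmacher, 2022). From this literature we take two devices: testing tensors against products of linear forms, and lifting one-dimensional counterexamples by taking powers. Their counterexamples are free to choose the mixture weights. In our problem the weights are tied to the atoms, so a different construction is needed (Lemma 5).

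## 3. Learning from Side Information with Unknown Noise Rates

We first express the noise rates through trees, then insert the estimates into the maximum entropy model, and finally show that the resulting error is optimal.

### 3.1. Notations

The points $(X_i,Z_i)$, $i=1,\dots,N$, are i.i.d. in $\mathcal X\times\{1,\dots,k\}$, where $k\ge2$ is known. Write $\pi_z=\Pr(Z=z)$ and $s_\ell=\sum_z\pi_z^\ell$. Let $A_{ij}\in\{0,1\}$ indicate that the noisy label of the pair $\{i,j\}$ is positive. Given the points, these labels are independent and
$$\mathrm E[A_{ij}\mid\text{points}]=\beta+c\,\mathbf 1\{Z_i=Z_j\},\qquad \beta=1-c_-,\quad c=c_++c_--1. \tag{1}$$

Each pair enters the constraint graph $G$ independently, with probability $q=n/\binom N2$. Each edge of $G$ is *checked* independently, with probability $v/n$. Both choices are independent of the points and labels. The learner sees all $X_i$, the graph $G$, the noisy labels on its edges, and the true labels of the checked edges. We assume $0\le v\le n$, $1\le n\le N$ and $N\ge2k$. The main case is $v=0$. Put
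$$T_\ell=\frac{n^{\ell-1}}{N^{\ell-2}},\qquad \epsilon_\ell=(1+v+T_\ell)^{-1/2}.$$
Up to constants, $T_\ell$ is the expected number of $\ell$-vertex trees in $G$. It is nonincreasing in $\ell$.

Let $\mathbf K=(K_1,\dots,K_m)^\top$ be bounded symmetric functions on $\mathcal X^2$, with intercept $K_1\equiv1$, and fix $\gamma>0$. The population version of the noise-free generalized maximum entropy model is $p^*=\sigma(\lambda^{*\top}\mathbf K)$, where $\sigma$ is the logistic function and
$$\lambda^*=\arg\min_\lambda\ \frac\gamma2\|\lambda\|^2+\mathrm E\ln(1+e^{\lambda^\top\mathbf K})-\lambda^\top\boldsymbol\alpha,\qquad \boldsymbol\alpha=\mathrm E[\mathbf 1\{Z_1=Z_2\}\mathbf K]. \tag{2}$$
Inside expectations, $\mathbf K$ means $\mathbf K(X_1,X_2)$.

To measure how informative the features are, fix a partition of $\mathcal X$ into $d$ nonempty cells. Let $\phi(x)\in\{0,1\}^d$ be the indicator vector of the cell containing $x$, and set
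$$w_z=\mathrm E[\mathbf 1\{Z=z\}\phi(X)],\qquad W=(w_1,\dots,w_k),\qquad u_z=c\,w_z.$$

**Assumption 1.** *For a known integer $1\le r\le\min(k,d)$ and a known $\tau>0$:*

- *(1.a) $c\ge\tau$.*
- *(1.b) Any $r$ columns of $W$ form a matrix with least singular value at least $\tau$.*
- *(1.c) If $r=1$, then $\max_z\pi_z-\min_z\pi_z\ge\tau$.*

Condition (1.b) is a quantitative form of Kruskal rank at least $r$. It implies $\pi_z\ge\tau$, and for $r=1$ it permits useless features. Let $\Theta$ be the compact set of admissible triples $(\beta,c,W)$. The minimax risk $\mathcal R(\cdot)$ is the least worst-case expected error over all distributions satisfying Assumption 1. Error is measured in absolute value for $c_\pm$ and in supremum norm for $p^*$. Constants $C$, and those implicit in $\asymp$, never depend on $N$, $n$ or $v$. Finally, define
$$J=\lceil 2k/r\rceil,\qquad L_+=\max\{3,J\},\qquad L_-=\begin{cases}4,&r=1,\\3,&r\ge2.\end{cases}$$

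### 3.2. Recovering the Noise Rates from Trees

By transitivity, all pairs of a tree are truly positive exactly when all its points share a class. This event does not depend on the shape of the tree.

**Proposition 1.** *For every tree $H$ on $\{1,\dots,\ell\}$,*
$$\mathrm E\Big[\phi(X_1)\otimes\dots\otimes\phi(X_\ell)\prod_{ij\in H}(A_{ij}-\beta)\Big]=\frac1c\sum_{z=1}^k u_z^{\otimes\ell}=:M_\ell. \tag{3}$$
*The joint law of the cells and noisy labels on $H$ is determined by $\beta,M_1,\dots,M_\ell$.*

Comparing two trees on the same points therefore gives an equation for $\beta$. For $r=1$ we compare a star with a path, and define
$$U=\mathrm E[A_{12}A_{13}A_{14}]-\mathrm E[A_{12}A_{23}A_{34}],\qquad V=\mathrm E[A_{12}A_{13}]-(\mathrm EA_{12})^2.$$
For $r\ge2$ we move the center of a three-point path. Let
$$S_a=\mathrm E\phi_a(X_1),\qquad S_{ab}=\mathrm E[A_{12}\phi_a(X_1)\phi_b(X_2)],$$
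$$S_{abe}=\mathrm E[A_{12}A_{13}\phi_a(X_1)\phi_b(X_2)\phi_e(X_3)],$$
and define the arrays $U_{abe}=S_{abe}-S_{bae}$ and $V_{abe}=S_{ae}S_b-S_{be}S_a$.

**Theorem 2.** *Under Assumption 1, $U=\beta V$ and $\|V\|\ge1/C$.*

The parameter $c$ is harder to recover. Formally, (3) gives $M_0=k/c$, so we must extrapolate the observable moments back to order zero.

**Theorem 3.** *Any two parameters in $\Theta$ satisfy $|c-c'|\le C\max_{1\le\ell\le J}\|M_\ell-M_\ell'\|$.*

### 3.3. The Maximum Entropy Model with Estimated Noise Rates

For a tree $H$ on $\ell$ vertices and a bounded function $g$ of the data on $H$, define
$$\widehat{\mathrm E}g=\frac{1}{N(N-1)\cdots(N-\ell+1)\,q^{\ell-1}}\sum_{\iota}g(\text{data on }\iota H),$$
where $\iota$ ranges over injective maps that send the edges of $H$ to edges of $G$. The estimator has three steps.

1. Form $\widehat U,\widehat V$ by replacing each expectation with $\widehat{\mathrm E}$, clipped to $[0,1]$. Let $\widehat\beta$ minimize $\|\widehat U-b\widehat V\|$ over $b\in[0,1]$.
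2. Form $\widehat M_\ell$ from the left side of (3), using stars, $\widehat{\mathrm E}$ and $\widehat\beta$. Take $\widehat c$ from a parameter in $\Theta$ that minimizes $\max_{1\le\ell\le J}\|M_\ell-\widehat M_\ell\|$.
3. Obtain $\widehat\lambda$ and $\widehat p$ by solving (2) with $\widehat{\mathrm E}$ in place of $\mathrm E$ and with $\widehat{\boldsymbol\alpha}=(\widehat{\mathrm E}[A_{12}\mathbf K]-\widehat\beta\,\widehat{\mathrm E}\mathbf K)/\widehat c$.

Step 3 is the method of Yang et al. (2010). If $v>T_{L_-}$, we instead estimate $\beta$ from the checked pairs. If $v>T_{L_+}$, we do the same for $c$ and clip the result to $[\tau,1]$.

**Theorem 4.** *Under Assumption 1,*
$$\mathrm E|\widehat\beta-\beta|\le C\epsilon_{L_-},\qquad \mathrm E|\widehat\beta+\widehat c-c_+|+\mathrm E\|\widehat p-p^*\|_\infty\le C\epsilon_{L_+}.$$

### 3.4. Optimality

Without features, the $u_z$ are just $k$ numbers whose sum is $c$. Counting parameters suggests that trees on about $k$ points should suffice. In fact $2k$ points are needed, because of the following lemma.

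**Lemma 5.** *There are $h_0,\eta>0$, depending only on $k$, with the following property. For every $h\in(0,h_0]$ there exist $0<t_1<t_1'<\dots<t_k<t_k'=1$ such that*
$$\sum_z(t_z')^\ell=(1+h)\sum_zt_z^\ell,\qquad \ell=1,\dots,2k-1. \tag{4}$$
*Moreover, $\sum_z(t_z'-t_z)\le kh$, and consecutive terms in each of the lists $0,t_1,\dots,t_k$ and $0,t_1',\dots,t_k'$ differ by at least $\eta$.*

Since $h$ can be arbitrarily small while the classes stay separated, the lemma determines the rate as well as the consistency threshold. This gives our main result.

**Theorem 6.** *There is $\tau_0=\tau_0(k)>0$ such that, for $0<\tau\le\tau_0$,*
$$\mathcal R(c_-)\asymp\epsilon_{L_-},\qquad \mathcal R(c_+)\asymp\mathcal R(p^*)\asymp\epsilon_{L_+}.$$

The lower bounds cover all estimators, including those that use the raw features of all $N$ points. When $r<k$, the hard instances for $c_+$ and $p^*$ share the same $c_-$, so being told $c_-$ does not improve the rate.

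The instances from Lemma 5 are special. Without informative features, however, an exponent that grows with $k$ is unavoidable near almost every parameter.

**Proposition 7.** *Let $X$ be constant, let $\pi$ have distinct positive entries, and let $0<\beta<\beta+c<1$. On any fixed neighborhood of $(\beta,c,\pi)$, the minimax risk for $c_+$ is at least $\epsilon_{k+1}/C$.*

### 3.5. From Kruskal Rank to Ordinary Rank

If two classes have the same feature distribution, the Kruskal rank is one, however informative the features are about the other classes. Given a rough value of $c$, ordinary rank determines the threshold. Here $k$ need only be an upper bound on the number of classes.

**Theorem 8.** *Let $v=0$, $2\le r\le\min(k,d)$, $0<\tau\le\tau_0$, and let $c_0\in(0,1)$ be known. Replace Assumption 1 by two conditions: the $r$-th singular value of $W$ is at least $\tau$, and $c_0\le c\le(1+1/k)c_0$. Then each of $c_+$ and $p^*$ has a uniformly consistent estimator if and only if $T_{L_+}\to\infty$.*

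## 4. Examples

We take $v=0$ throughout this section.

**Thresholds.** By Theorem 6, the minimax risk tends to zero exactly when $n$ grows faster than the following quantities.

| Kruskal rank | $c_-$ | $c_+$ and $p^*$ |
|---|---|---|
| $r=1$ | $N^{2/3}$ | $N^{1-1/(2k-1)}$ |
| $2\le r<2k/3$ | $N^{1/2}$ | $N^{1-1/(\lceil 2k/r\rceil-1)}$ |
| $r\ge2k/3$ | $N^{1/2}$ | $N^{1/2}$ |

Pairs begin to overlap at $n\asymp\sqrt N$. In the last row, the model is thus learnable as soon as the number of overlaps diverges.

**Two classes.** Let $X$ be constant and $c_-=0.8$. Compare $\pi=(\frac23,\frac13)$, $c_+=0.8$ with $\pi'=(\frac12+\frac1{\sqrt6},\frac12-\frac1{\sqrt6})$, $c_+'=0.6$. Both have $M_2=1/3$ and $M_3=3/25$. If $n=o(N^{2/3})$, then with high probability every component of $G$ is a tree on at most three points. No test can then distinguish these false negative rates of 20% and 40%. The moments first differ at four points, where $M_4=51/1125$ and $M_4'=49/1125$.

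**Equal classes.** Condition (1.c) cannot be dropped. With constant $X$ and uniform $\pi$, the labels on a forest are i.i.d. Bernoulli$(\beta+c/k)$. Neither noise rate can then be estimated from $o(N)$ constraints.

## 5. Conclusions

Overlaps among random pairwise constraints determine their noise rates long before the constraints form cycles. We have found the minimax rates for both noise rates and for the generalized maximum entropy model. Our constants depend on $k$ and $\tau$ and may be large, and we assume that pairs are sampled independently of the classes. The exact rate in the setting of Theorem 8 remains open.

## Supplementary Material

### A. Proof of Proposition 1

By (1), the conditional mean of the product in (3), given the points, is $c^{\ell-1}\mathbf 1\{Z_1=\dots=Z_\ell\}$. Averaging over the points gives $c^{\ell-1}\sum_zw_z^{\otimes\ell}=M_\ell$.

The functions $\prod_i\phi_{a_i}(X_i)\prod_{ij\in F}(A_{ij}-\beta)$, for edge sets $F\subseteq H$, span all functions of the cells and labels. The expectation of each factors over the components of $F$, including isolated vertices, and each factor is given by (3). ∎

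### B. Proof of Theorem 2

Let $r=1$, $\mu=\mathrm EA_{12}$ and $\nu=\mathrm E[A_{12}A_{13}]$. Summing the entries of (3) shows that $\mathrm E\prod(A_{ij}-\beta)$ is the same for the star and the path on four points. The two expansions are
$$\mathrm E[A_{12}A_{13}A_{14}]-3\beta\nu+3\beta^2\mu-\beta^3,$$
$$\mathrm E[A_{12}A_{23}A_{34}]-\beta(2\nu+\mu^2)+3\beta^2\mu-\beta^3.$$
Hence $U=\beta(\nu-\mu^2)=\beta V$. Since $\mathrm E[A_{12}\mid Z_1]=\beta+c\pi_{Z_1}$, we have $V=c^2\operatorname{Var}(\pi_Z)>0$.

Let $r\ge2$. By (3),
$$(M_3)_{abe}=S_{abe}-\beta S_{ab}S_e-\beta S_{ae}S_b+\beta^2S_aS_bS_e.$$
The left side is symmetric in $a,b$, which gives $U=\beta V$. Also $S_{ab}=(M_2)_{ab}+\beta S_aS_b$, so
$$V_{abe}=(M_2)_{ae}S_b-(M_2)_{be}S_a.$$
If $V=0$, every column of $M_2$ is a multiple of $M_1\ne0$. This is impossible, because $M_2=cWW^\top$ has rank at least two.

In both cases $\|V\|$ is continuous and positive on the compact set $\Theta$. ∎

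### C. Proof of Theorem 3

We first split the $2k$ vectors $u_z,u_z'$ into $J$ groups, each linearly independent with least singular value at least $1/C$. All these vectors have norm at most one. Any group of at most $r$ vectors from a single family has least singular value at least $\tau^2$.

Write $k=ar+b$ with $0\le b<r$. If $b=0$ or $2b>r$, then $J=2\lceil k/r\rceil$, and we split the two families separately.

Otherwise $J=2a+1$, and we build one mixed group. Start from $u_1,\dots,u_b$ and add $b$ primed vectors one at a time. Before each addition, the current span has dimension less than $r$. Some unit vector $x\in\operatorname{span}(u_1',\dots,u_r')$ is therefore orthogonal to it. Since $\sum_{z\le r}(x^\top u_z')^2\ge\tau^4$, some $u_z'$ lies at distance at least $\tau^2/\sqrt r$ from the current span, and we add it. The Gram determinant of the resulting group is bounded below, hence so is its least singular value. The remaining vectors form $2a$ unmixed groups.

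For the $i$-th group, choose $\zeta_i$ with $\|\zeta_i\|\le C$ and $\zeta_i^\top u=1$ for every $u$ in the group. The polynomial
$$f(u)=1-\prod_{i=1}^J(1-\zeta_i^\top u)=\sum_{\ell=1}^J\langle f_\ell,u^{\otimes\ell}\rangle$$
has bounded coefficients and no constant term, and equals one at all $2k$ vectors. Thus
$$\sum_{\ell=1}^J\langle f_\ell,M_\ell-M_\ell'\rangle=\frac kc-\frac k{c'}.$$
Since $c,c'\le1$, we have $|c-c'|\le|1/c-1/c'|$, and the theorem follows. ∎

### D. Proof of Theorem 4

**Tree averages.** The average $\widehat{\mathrm E}g$ is unbiased. Vertex-disjoint placements of $H$ among the $N$ points contribute independent terms. There are at most $CN^{2\ell-i}$ pairs of placements sharing $i\ge1$ vertices. Such a pair shares at most $i-1$ edges, so its covariance is at most $Cq^{2(\ell-1)-(i-1)}$. For $\ell\le2k$, it follows that
$$\operatorname{Var}(\widehat{\mathrm E}g)\le C\sum_{i=1}^\ell N^{-i}q^{1-i}\le C/T_\ell. \tag{5}$$

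**Step 1.** Let $\delta=\|\widehat U-U\|+\|\widehat V-V\|$. By (5) and clipping, $\mathrm E\delta\le CT_{L_-}^{-1/2}$. By Theorem 2 and the choice of $\widehat\beta$,
$$|\widehat\beta-\beta|\,\|V\|=\|U-\widehat\beta V\|\le\|\widehat U-\beta\widehat V\|+\delta\le2\delta. \tag{6}$$
Hence $\mathrm E|\widehat\beta-\beta|\le CT_{L_-}^{-1/2}$.

**Checked pairs.** We have $c_+=\mathrm E[A_{12}\mathbf 1\{Z_1=Z_2\}]/s_2$ and $\beta=\mathrm E[A_{12}\mathbf 1\{Z_1\ne Z_2\}]/(1-s_2)$. Both denominators are at least $\tau^2$. The checked edges form a random graph with $v$ in place of $n$. For $v\ge1$, the arguments for (5) and (6) show that the empirical ratios have expected error at most $Cv^{-1/2}$. All errors are also bounded by a constant, so the selected $\widehat\beta$ has expected error at most $C\epsilon_{L_-}$.

**Step 2.** Replace $\beta$ in the product in (3) by a variable $b$. The empirical version is a polynomial in $b$ whose coefficients satisfy (5). The population version is Lipschitz on $[0,1]$. Therefore
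$$\mathrm E\|\widehat M_\ell-M_\ell\|\le C\big(T_\ell^{-1/2}+\mathrm E|\widehat\beta-\beta|\big).$$
The fitted moments lie within $2\max_\ell\|\widehat M_\ell-M_\ell\|$ of the true ones, so Theorem 3 applies. Using the checked estimate when $v>T_{L_+}$, and $L_-\le L_+$, we obtain $\mathrm E|\widehat c-c|\le C\epsilon_{L_+}$.

**Step 3.** The empirical objective is $\gamma$-strongly convex, and $\lambda^*$ satisfies
$$\boldsymbol\alpha=\gamma\lambda^*+\mathrm E[p^*\mathbf K]. \tag{7}$$
Evaluating the empirical gradient at $\lambda^*$ gives
$$\gamma\|\widehat\lambda-\lambda^*\|\le\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|+\|(\widehat{\mathrm E}-\mathrm E)[p^*\mathbf K]\|.$$
By (1), $\boldsymbol\alpha=(\mathrm E[A_{12}\mathbf K]-\beta\,\mathrm E\mathbf K)/c$. Using $c,\widehat c\ge\tau$ and (5) with $\ell=2$, we conclude that
$$\mathrm E\|\widehat p-p^*\|_\infty\le C\big(n^{-1/2}+\mathrm E|\widehat\beta-\beta|+\mathrm E|\widehat c-c|\big). \tag{8}$$
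This is at most $C\epsilon_{L_+}$, because $\epsilon_{L_+}^{-2}\le3n$. ∎

### E. Proof of Lemma 5

We first prove a variant of the Hobby–Rice theorem (1965) for polynomials, with prescribed step heights in place of $\pm1$.

Let $D=2k-1$, and let $\mathcal Y$ be the convex set of vectors $(y_0,\dots,y_D)$ with $(-1)^{i+1}y_i>0$. Call $y\in\mathcal Y$ *solvable* if there are $0=\xi_0<\dots<\xi_{D+1}=1$ such that the step function $\psi$, equal to $y_i$ on $(\xi_i,\xi_{i+1})$, is orthogonal on $[0,1]$ to all polynomials of degree less than $D$. The solvable set has three properties.

- **It is nonempty.** Take equally spaced $\xi_i$ and $y_i=(-1)^{i+1}\binom Di$. The $D$-th finite difference annihilates polynomials of degree less than $D$.
- **It is open.** The Jacobian of $(\int\psi(t)t^j\,dt)_{0\le j<D}$ in $(\xi_1,\dots,\xi_D)$ has entries $(y_{i-1}-y_i)\xi_i^j$. It is a scaled Vandermonde matrix, so the implicit function theorem applies.
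- **It is closed in $\mathcal Y$.** Given solvable vectors converging in $\mathcal Y$, pass to a subsequence whose breakpoints converge. The limiting $\psi$ is nonzero almost everywhere and retains the orthogonality. If an interval collapsed, $\psi$ would have at most $D-1$ sign changes. A polynomial of degree less than $D$ with the same signs would then contradict orthogonality.

Since $\mathcal Y$ is connected, every $y\in\mathcal Y$ is solvable.

For $0<h<1/k$, apply this to
$$y_{2z-2}=-(k-z+1)h,\qquad y_{2z-1}=1-(k-z)h,\qquad z=1,\dots,k.$$
Put $t_z=\xi_{2z-1}$ and $t_z'=\xi_{2z}$. Then, almost everywhere,
$$\psi(t)=\#\{z:t_z'>t\}-(1+h)\,\#\{z:t_z>t\}.$$
Integrating against $\ell t^{\ell-1}$ gives (4). The case $\ell=1$ gives $\sum_z(t_z'-t_z)\le kh$.

It remains to prove separation. If no $h_0,\eta$ work, there is a sequence $h\to0$ along which $t_z$ and $t_z'$ converge to common limits $\bar t_z$, with $\bar t_k=1$, and either two limits coincide or $\bar t_1=0$. In the first case, let $g(t)$ be the product of $(t-\bar t)^2$ over the distinct limits $\bar t$. In the second, let
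$$g(t)=t(1-t)\prod_{z=2}^{k-1}(t-\bar t_z)^2.$$
In both cases $g$ has degree at most $2k-2$, vanishes at every $\bar t_z$, and is positive almost everywhere on $[0,1]$. By (4),
$$\frac1h\sum_z\int_{t_z}^{t_z'}g=\sum_z\int_0^{t_z}g.$$
The left side tends to zero, since $\sum_z(t_z'-t_z)\le kh$. The right side has limit at least $\int_0^1g>0$, a contradiction. ∎

### F. Proof of Theorem 6

Theorem 4 gives the upper bounds. For the lower bounds, fix points $x_1,\dots,x_r$ in distinct cells and let $X$ be supported on them. We may then regard $w_z$ as a vector in $\mathbb R^r$.

We will construct pairs of parameters, indexed by all small $h>0$, with three properties.

1. All entries of $W,W'$ are bounded away from zero, and the noise rates are bounded away from zero and one.
2. The two parameters are within $Ch$ of each other.
3. For a given $\ell\ge3$, they induce the same law of features and noisy labels on every tree with fewer than $\ell$ vertices.

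**The information bound.** Condition on $G$ and on the set of checked edges, whose laws do not depend on the parameter. The components of $G$ then carry independent data. A tree component with fewer than $\ell$ vertices and no checked edge contributes zero Kullback–Leibler divergence.

Any other component has $e\ge1$ edges and at most $2e$ vertices. Reveal its classes, which can only increase the divergence. By the chain rule and properties 1 and 2, it contributes at most $Ch^2e$. We bound the expected number of edges in these components.

- In a component with at least $\ell$ vertices, every edge lies in an $\ell$-vertex subtree. This accounts for at most $CN^\ell q^{\ell-1}\le CT_\ell$ edges.
- Smaller components containing a cycle account for at most $\binom\ell2\sum_{i=3}^{\ell-1}(Nq)^i\le C$ edges.
- Smaller components containing a checked edge account for at most $\binom\ell2v$ edges.

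The total divergence is therefore at most $Ch^2\epsilon_\ell^{-2}$. Take $h$ to be a small constant times $\epsilon_\ell$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound then gives risk at least $\epsilon_\ell/C$ for any quantity that differs by at least $h/C$ between the two parameters.

**Separating the models.** By (7), $\lambda^*$ is bounded and lies in the span of the vectors $\mathbf K(x_a,x_b)$. On this span, $\max_{a,b}|\lambda^\top\mathbf K(x_a,x_b)|$ is a norm. The derivative of $\sigma$ is bounded below on bounded sets. The two parameters give the same law of $X$, and the first coordinate of $\boldsymbol\alpha$ is $s_2$. Hence (7) gives
$$|s_2-s_2'|\le C\|\lambda^*-\lambda^{*\prime}\|\le C\|p^*-p^{*\prime}\|_\infty.$$
To obtain the bound for $p^*$, it thus suffices to separate $s_2$.

**Pair I: $c_+$ and $p^*$ when $r<k$, with $\ell=J$.** Take $\beta=c=1/3$ and the nodes of Lemma 5. Let $\Gamma(t)=(t,t^2,\dots,t^r)^\top$ and $\Sigma=\sum_z\mathbf 1^\top\Gamma(t_z)$. Set
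$$w_z=\frac{\Gamma(t_z)}\Sigma,\qquad w_z'=\frac{\Gamma(t_z')}{(1+h)\Sigma},\qquad c'=(1+h)c,\qquad\beta'=\beta.$$
By (4), the entries of each matrix sum to one. Lemma 5 gives properties 1 and 2 and condition (1.c). Together with the Vandermonde determinant, it also gives (1.b), uniformly in $h$.

Corresponding entries of $M_j$ and $M_j'$ have the form
$$\frac{c^{j-1}}{\Sigma^j}\sum_zt_z^i\qquad\text{and}\qquad\frac{c^{j-1}}{(1+h)\Sigma^j}\sum_z(t_z')^i,\qquad j\le i\le jr.$$
For $j<J$ we have $jr\le2k-1$, so they agree by (4). Proposition 1 gives property 3. Since $r<k$, we have $L_+=J\ge3$. In particular $M_2=M_2'$, so $s_2'=s_2/(1+h)$. Finally, $c_+'-c_+=hc$.

**Pair II: all three quantities when $r\ge2$, with $\ell=3$.** Take $\beta=c=1/3$. Fix a positive $W$ with Kruskal rank $r$ and unequal class sizes, for example the matrix above at $h=h_0$. With $\bar w=k^{-1}\sum_zw_z$, set
$$w_z'=\bar w+\frac{w_z-\bar w}{\sqrt{1+h}},\qquad c'=(1+h)c,\qquad\beta'=\beta-\frac{hc}k.$$
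Both $M_1$ and
$$(S_{ab})=\Big(\beta+\frac ck\Big)M_1M_1^\top+c\sum_z(w_z-\bar w)(w_z-\bar w)^\top$$
are unchanged. They determine the law on one or two points, which gives property 3. Properties 1 and 2 hold for small $h$. The changes in $c_-$ and $c_+$ are $hc/k$ and $hc(1-1/k)$. Also $s_2'-1/k=(s_2-1/k)/(1+h)$, where $s_2>1/k$. This settles $c_-$ for $r\ge2$, and $c_+$ and $p^*$ for $r=k$.

**Pair III: $c_-$ when $r=1$, with $\ell=4$.** Fix a positive nonuniform $\pi$, and let $\pi(t)=(1-t)\mathbf 1/k+t\pi$ for $0<t<1$. Let $B(t)=(s_3(t)-s_2(t)^2)^{1/2}$. This function is smooth and positive, and tends to zero as $t\to0$. Since $s_2(t)\ge1/k$, the ratio $s_2/B$ has nonzero derivative at some $t_0$. Set
$$c(t)=\frac{B(t_0)}{3B(t)},\qquad\beta(t)=\frac13+c(t_0)s_2(t_0)-c(t)s_2(t).$$
Then $\mathrm EA_{12}=\beta+cs_2$ and $V=c^2B^2$ are constant in $t$. They determine the law on trees with at most three points. The derivative of $\beta$ at $t_0$ is nonzero, so the parameters at $t_0$ and $t_0+h$ give the required pair.

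For small $h$, all three constructions satisfy Assumption 1 with a constant $\tau_0$ depending only on $k$. ∎

### G. Proof of Proposition 7

Here $u_z=c\pi_z$. The map $u\mapsto(\sum_zu_z^j)_{j=1}^k$ has an invertible Jacobian, since the $u_z$ are distinct. For small $h$, there is therefore a positive $u'$ within $Ch$ of $u$ whose first $k$ power sums are $1+h$ times those of $u$.

Put $c'=\sum_zu_z'=(1+h)c$, $\pi'=u'/c'$ and $\beta'=\beta$. Then $M_j'=M_j$ for $1\le j\le k$, while $c_+'-c_+=hc$. The information bound of Section F applies with $\ell=k+1$. ∎

### H. Proof of Theorem 8

Pairs I and II work equally well with $c=c_0$ and $\beta=(1-c_0)/2$. For small $h$ they belong to the new parameter set. This proves necessity.

For sufficiency, we show that $M_1,\dots,M_J$ determine $c$. We use the Rado–Horn theorem (Horn, 1955): a finite family of vectors splits into at most $J$ linearly independent subfamilies if and only if every subfamily $I$ satisfies $|I|\le J\dim\operatorname{span}I$.

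Suppose two parameters have the same moments up to order $J$. Let $\mathcal U$ be the span of their $2k$ vectors $u_z,u_z'$, so $\dim\mathcal U\ge r$. For a subspace $F\subseteq\mathcal U$, let $\omega(F)$ count the vectors outside $F$, with multiplicity. Choose a proper subspace $F$ that minimizes $\rho=\omega(F)/\operatorname{codim}F$, with codimension taken in $\mathcal U$. Comparison with the zero subspace gives $\rho\le2k/r\le J$. For every $F\subseteq F'\subseteq\mathcal U$, minimality gives
$$\omega(F)-\omega(F')\le\rho\dim(F'/F)\le J\dim(F'/F).$$

By the Rado–Horn theorem in $\mathcal U/F$, the vectors outside $F$ split into at most $J$ groups, each independent modulo $F$. For each group, choose a linear form that is zero on $F$ and one on the group. The polynomial $f$ built from these forms as in Section C is zero on $F$ and one at every vector of the family outside $F$.

Equality of the moments now gives $a/c=a'/c'$, where $a$ and $a'$ count the unprimed and primed vectors outside $F$. Since $a+a'\ge1$, both lie in $\{1,\dots,k\}$. If they differed, the larger of $c/c'$ and $c'/c$ would be at least $k/(k-1)>1+1/k$, which is excluded. Thus $c=c'$.

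Run the estimator over the new parameter set, which is compact. Theorem 2 still holds, because its proof for $r\ge2$ uses only compactness, $c>0$ and $\operatorname{rank}W\ge2$. If $T_{L_+}\to\infty$, Section D shows that $\widehat\beta$ and the fitted moments are uniformly consistent. By compactness and the uniqueness just proved, $c$ is a uniformly continuous function of these moments. So $\widehat c$ is uniformly consistent, and by (8) so is $\widehat p$. ∎
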